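\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\im}{im}
\newcommand{\res}[2]{\langle #1\,|\,#2\rangle}
\begin{document}

\title{Sparse LSU factorization in a prescribed order: planar matrices and three-dimensional persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LSU factorization must respect the given order of rows and columns, while sparse elimination depends on choosing that order. Suppose the graph of an $m\times n$ matrix over a commutative domain is given with a tree decomposition whose bags have at most $w$ vertices, and let $N=m+n$. For every order of rows and columns we compute the LSU factorization deterministically in $O(Nw^{\omega-1}\log^2(2N/w))$ operations in the field of quotients, where $\omega>2$ is a feasible exponent of matrix multiplication. The factor $S$ is explicit. The triangular factors and their inverses are linear circuits of size $O(Nw\log(2N/w))$. This gives $O(N^{1.69})$ field operations for planar matrices, and $O(N^{1.92})$ for the whole persistence barcode of a three-dimensional image with $N$ voxels. Conversely, time $O(N^{3/2-\varepsilon})$ for either problem (with coefficients in $\mathbb F_2$ for images) would give a randomized truly subcubic algorithm for detecting a 4-clique. For planar matrices the two exponents meet if the exponent of matrix multiplication is 2.
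\end{abstract}

\section{Introduction}

Malaschonok's factorization $A=LSU$ \cite{LSU} writes a matrix over a commutative domain as a product of two triangular matrices of minors and a weighted partial permutation $S$. It refines the LEU, or generalized Bruhat, decomposition \cite{LEU}. The support of $S$ is the rank profile matrix \cite{DPS}, which records the ranks of all leading submatrices of $A$. The algorithm of \cite{LSU} costs as much as a dense matrix product. It is described there as efficient for sparse matrices, but no bound for that case is given.

There is an obstacle to such a bound. Nested dissection and its relatives are fast because they reorder the rows and columns. The matrix $S$ depends on the order, so here the order is part of the input, and one step of elimination in that order can fill the whole matrix. The same obstacle is known in persistent homology, where a filtration dictates the order \cite{KSS}.

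We show that for matrices of small treewidth a prescribed order costs only two logarithmic factors. Let $N$ be the total number of rows and columns.
\begin{itemize}
\item Given a tree decomposition with bags of size at most $w$, the factorization takes $O(Nw^{\omega-1}\log^2(2N/w))$ field operations, with $L$ and $U$ in implicit form (Theorem~\ref{main}). Nothing is assumed about the rank, the characteristic or the vanishing of minors.
\item Up to logarithmic factors, this is $N^{(\omega+1)/2}$ for planar matrices and $N^{(2\omega+1)/3}$ for the barcode of a three-dimensional image (Corollaries~\ref{planar} and~\ref{pers}). Both bounds are subquadratic over every field.
\item An exponent below $3/2$ for planar matrices, or for such images over $\mathbb F_2$, would give a subcubic algorithm for 4-cliques (Theorems~\ref{hard} and~\ref{hardimage}). By contrast, the rank of a planar matrix can be found with exponent $\omega/2<1.19$.
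\end{itemize}
We first construct the algorithm, then count its operations and prove the two reductions, and end with examples.

When the order is free, the bound $N^{\omega/2}$ for planar matrices comes from nested dissection \cite{LRT}, which Alon and Yuster extended to arbitrary fields \cite{AY}. Elimination along a tree decomposition is treated in \cite{FLPSW} and, with cost $Nw^{\omega-1}$, in \cite{Sol}. When the order is prescribed, the general bound at high rank is $N^\omega$, both for the rank profile matrix \cite{LEU,DPS} and for persistence \cite{MMS}. Output-sensitive persistence algorithms \cite{ChK,CaK} spend rank computations on each bar that they report. The work closest to ours, by Kerber, Sheehy and Skraba \cite{KSS}, performs these rank computations by nested dissection. Its cost is still proportional to the number of reported bars, which may be of order $N$. We know of no earlier worst-case subquadratic bound for the rank profile matrix of a planar matrix, or for the whole barcode of a three-dimensional image.

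Several of our tools come from elsewhere. Realizations of subspaces on trees are taken from coding theory \cite{For,Kas}. Halving a sequence and compressing the instance onto each half is the method of offline dynamic algorithms \cite{Epp}; a related recursion on dense matrices appears in \cite{Har}. Lower bounds for dynamic problems have used matrices laid out on grids \cite{AD} and rounds of updates indexed by the vertices of a clique \cite{JX}. Matrix rank was reduced to homology in dimension four in \cite{EP}.

\section{Initial statement of the problem}

Let $R$ be a commutative domain with field of quotients $F$, let $A\in R^{m\times n}$, and put $N=m+n$. An \emph{operation} is an arithmetic operation or a zero test in $F$, or an operation on indices. We fix $\omega>2$ such that two matrices of order $t$ can be multiplied in $O(t^\omega)$ operations. Kernels, maximal nonsingular submatrices and inverses then have the same cost \cite{IMH}.

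The factors are defined by the following elimination, which the algorithm will not perform. Put $A_0=A$. While $A_{k-1}\ne0$, let $i_k$ be its first nonzero row, $j_k$ the first nonzero position in that row, and $p_k$ the entry at $(i_k,j_k)$, the $k$-th \emph{pivot}. Let $l_k$ and $u_k$ be column $j_k$ and row $i_k$ of $A_{k-1}$, divided by $p_k$. Put
\begin{equation}\label{elim}
A_k=A_{k-1}-p_kl_ku_k .
\end{equation}
The matrix $A_k$ vanishes in the rows up to $i_k$ and in the columns $j_1,\dots,j_k$. Let $r$ be the number of steps.

Replace column $i_k$ of the identity matrix by $l_k$ for every $k$, and call the result $L_A$. Replace row $j_k$ of the identity matrix by $u_k$, and call the result $U_A$. Let $D_A$ have the entries $p_k$ at $(i_k,j_k)$ and zeros elsewhere. Then $L_A$ is unit lower triangular, $U_A$ is unit upper triangular, and
$$A=L_AD_AU_A .$$
Triangularity gives the following property. In particular, $r=\rank A$.

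\begin{property}\label{profile}
The rank of every leading submatrix of $A$ is the number of pivots that it contains.
\end{property}

Put $d_0=1$ and $d_k=p_1\cdots p_k$. The steps (\ref{elim}) are row operations. Hence $d_k$ is the minor of $A$ on the rows $i_1,\dots,i_k$ and the columns $j_1,\dots,j_k$, taken in this order, and $d_kA_k[i,j]$ is the minor obtained by appending row $i$ and column $j$.

Multiply column $i_k$ of $L_A$ and row $j_k$ of $U_A$ by $d_k$, and call the results $L$ and $U$. Since $d_k/p_k=d_{k-1}$, every entry of $L$ and $U$ is $0$, $1$, or a minor of $A$ up to sign. We obtain
\begin{equation}\label{lsu}
A=LSU,\qquad S[i_k,j_k]=(d_{k-1}d_k)^{-1},
\end{equation}
with zeros elsewhere in $S$. This is an LSU factorization in the sense of \cite{LSU}, for the nested minors obtained by listing the pivots row by row.

The \emph{graph} of $A$ has a vertex for each row and each column, and an edge for each nonzero entry. A \emph{tree decomposition} assigns a bag of vertices to each node of a tree. Each edge lies in some bag, and the bags containing a given vertex form a nonempty subtree. We assume throughout that a decomposition has $O(N)$ bags, and that $A$ is given by its nonzero entries.

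The factors $L$ and $U$ can be full even when the bags have four vertices (Section~\ref{examples}). We therefore ask for $S$ explicitly and for $L$ and $U$ as \emph{linear circuits}. Such a circuit is a straight-line program of additions and multiplications by constants that multiplies a vector by the matrix. Its size is the number of instructions.

\section{Preliminaries}

We fix an integer $w$ with $2\le w\le N$ and write
$$c(t)=t\,\min(t,w)^{\omega-1}.$$

\subsection{Contraction of trees}

Consider a tree with degrees at most 3 whose nodes have weights between $0$ and $w$. Call an edge \emph{contractible} if one of its ends has degree at most 2 and the weights of its ends sum to at most $w$. Contracting such an edge and adding the two weights preserves both bounds.

\begin{lemma}\label{tree}
Suppose that no edge is contractible and that the total weight is $t$. If $t\le w$, the tree has one node. Otherwise it has at most $8t/w$ nodes.
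\end{lemma}
{\bf Proof.}
Suppose that there are at least two nodes. There are more leaves than nodes of degree 3, so more than half of the nodes have degree at most 2. Pair each of these with one of its neighbours. Each pair has weight greater than $w$, so $t>w$. A node belongs to at most four pairs. Hence there are fewer than $4t/w$ pairs.
$\square$

After a contraction only the edges at the new node need to be examined again. Contracting as long as possible therefore takes time linear in the size of the tree.

\subsection{Realizations of subspaces}

\begin{definition}
A \emph{realization} of a subspace $Z\subseteq F^E$ is a tree with degrees at most 3 and the following data.
\begin{itemize}
\item Each coordinate in $E$ is attached to one node. At most $w$ coordinates are attached to any node.
\item Each edge carries at most $w$ auxiliary variables, called its \emph{state}.
\item Each node carries independent homogeneous linear equations in its coordinates and the states of its edges.
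\end{itemize}
We require that $Z$ be the projection to $F^E$ of the solution space of all the equations. The weight of a node is the number of its coordinates. The realization is \emph{compact} if no edge is contractible.
\end{definition}

A node has at most $4w$ variables, and hence at most $4w$ equations.

\begin{definition}
For disjoint sets $E_0,E_*\subseteq E$, the \emph{restriction} $Z\res{E_0}{E_*}$ is obtained by taking the vectors of $Z$ that vanish on $E_0$ and omitting their coordinates in $E_0\cup E_*$.
\end{definition}

\begin{lemma}\label{restrict}
Given a compact realization of $Z$ with $|E|=t$, a compact realization of $Z\res{E_0}{E_*}$ can be computed in $O(c(t))$ operations.
\end{lemma}
{\bf Proof.}
Suppose that the variables $\eta$ occur only in the system $H\eta+H'\zeta=0$. Let the rows of $K$ be a basis of the left kernel of $H$. A suitable $\eta$ exists if and only if $KH'\zeta=0$. We can thus \emph{eliminate} $\eta$ by replacing the system with a row basis of $KH'$.

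At every node, set the coordinates in $E_0$ to zero and eliminate those in $E_*$. This realizes the restriction. Then contract edges as long as possible. To contract an edge, join the systems at its ends and eliminate its state, which occurs nowhere else.

If $t>w$, Lemma~\ref{tree} gives $O(t/w)$ nodes and contractions, each costing $O(w^\omega)$. If $t\le w$, there is one node with $t$ variables, and the cost is $O(t^\omega)$.
$\square$

The size of the new realization is bounded in terms of $w$ and the number of remaining coordinates. This is what makes the recursion below cheap. No block has to be nonsingular for the lemma to apply.

For a linear map $\Phi$ we write $\Gamma(\Phi)=\{(x,y):y=\Phi x\}$. The coordinates $x$ are the inputs and the coordinates $y$ are the outputs.

\begin{lemma}\label{eval}
Given a compact realization of $\Gamma(\Phi)$ with $t$ coordinates, a linear circuit for $\Phi$ of size $O(t\min(t,w))$ can be computed in $O(c(t))$ operations.
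\end{lemma}
{\bf Proof.}
Root the tree. For a node $v$, let $\sigma_v$ be the state of the edge to its parent; at the root it is empty. Let $\eta_v$ consist of the outputs at $v$ and the states of the edges to its children. Going up from the leaves, we form at each node a system
\begin{equation}\label{local}
H_v\eta_v+H'_v\sigma_v=\rho_v
\end{equation}
and a condition $G_v\sigma_v=g_v$.

The system (\ref{local}) consists of the equations at $v$, with the inputs moved to the right side, and the conditions of the children. Let the rows of $K_v$ be a basis of the left kernel of $H_v$. Then (\ref{local}) can be solved for $\eta_v$ if and only if
\begin{equation}\label{cond}
K_vH'_v\sigma_v=K_v\rho_v .
\end{equation}
The condition $G_v\sigma_v=g_v$ is the part of (\ref{cond}) given by a maximal independent set of rows of $K_vH'_v$. It has at most $w$ equations.

For every input the equations of the realization have a solution, and this solution satisfies all the derived systems. So (\ref{cond}) is consistent, and it is therefore equivalent to $G_v\sigma_v=g_v$. Choose $H_v^-$ with $H_vH_v^-H_v=H_v$, by inverting a maximal nonsingular submatrix. Going down from the root, put
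$$\eta_v=H_v^-(\rho_v-H'_v\sigma_v).$$
If $\sigma_v$ satisfies its condition, this solves (\ref{local}), and so the states of the children satisfy theirs. The condition at the root is empty. We thus obtain a solution of all the equations, and its outputs must equal $\Phi x$.

None of the matrices depends on the input. Each node needs $O(\min(t,w)^\omega)$ operations to prepare them and $O(\min(t,w)^2)$ instructions to apply them. Lemma~\ref{tree} gives the stated totals.
$\square$

\subsection{The realization of a sparse matrix}

\begin{lemma}\label{initial}
Given a tree decomposition of the graph of $A$ with bags of size at most $w$, a compact realization of $\Gamma(A)$ can be computed in $O(c(N))$ operations.
\end{lemma}
{\bf Proof.}
Duplicate bags to make all degrees at most 3, and root the tree. Attach the coordinate of each row and column to the highest node whose bag contains it. Contract edges as long as possible, uniting the bags. By Lemma~\ref{tree}, $O(N/w)$ nodes remain. A vertex of a united bag is either attached to it or lies in its highest original bag. So a united bag has at most $2w$ vertices. Adjacent bags still share at most $w$ vertices.

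Give each edge one variable for each shared vertex. Assign each nonzero entry $a_{ij}$ to the lower of the two nodes to which $i$ and $j$ are attached. The bag of that node contains both.

For each column $j$ in a bag, require all variables of $j$ at that node to be equal. For each row $i$ in the bag, form the sum of its variables on the edges to the children and of the products $a_{ij}x_j$ assigned to the node, using the local copy of $x_j$. Set this sum equal to $y_i$ if row $i$ is attached to the node, and otherwise to the variable of $i$ on the edge to the parent.

The bags containing a vertex form a subtree. Hence all copies of $x_j$ agree, and the variables of row $i$ are partial sums ending in $y_i=\sum_ja_{ij}x_j$. Every $x$ extends to a solution. The work on the bags takes $O(Nw)$ operations. Passing to independent equations takes $O(w^\omega)$ operations at each node.
$\square$

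\section{Statement of the problem}

\subsection{General statement of the problem}

A Schur complement of a sparse matrix need not be sparse, so the recursion needs a wider class of inputs. We are given a compact realization of $\Gamma(A)$ and arbitrary orders on the rows and columns of $A$. These orders need not be related to the tree. We seek $D_A$ and linear circuits for $L_A^{\pm1}$ and $U_A^{\pm1}$. By Lemma~\ref{initial} and (\ref{lsu}), this includes the initial problem.

\subsection{Inverse and pseudoinverse matrices}

Let $D_A^+$ be obtained by transposing $D_A$ and inverting its nonzero entries. Then
$$P=U_A^{-1}D_A^+L_A^{-1}$$
satisfies $APA=A$ and $PAP=P$. It is thus a pseudoinverse in the sense of \cite{LSU}, and it equals $A^{-1}$ when $A$ is invertible. The circuits for the inverse factors give a circuit for $P$.

\section{Construction of a dichotomous recursive factorization}

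We find out which columns contain the pivots of the upper half of the rows before we find the pivots themselves. The matrix can then be divided into two independent problems, each with half of the coordinates.

\subsection{Pivot rows and pivot columns}

Let $E$ be ordered and $Z\subseteq F^E$. Denote by $\last(Z)$ the set of positions that occur as the last nonzero position of a vector of $Z$. Define $\first(Z)$ in the same way.

A column belongs to $\last(\ker A)$ exactly when it is a combination of earlier columns. A row belongs to $\first(\im A)$ exactly when it is not a combination of earlier rows. Property~\ref{profile} now gives the following.

\begin{property}\label{sets}
The pivot rows of $A$ form the set $\first(\im A)$. The columns without a pivot form the set $\last(\ker A)$.
\end{property}

Divide $E$ into an initial segment $E_1$ and the remainder $E_2$. A vector whose last nonzero position is in $E_1$ vanishes on $E_2$. If that position is in $E_2$, the coordinates in $E_1$ do not matter. Therefore
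\begin{equation}\label{last}
\last(Z)=\last\big(Z\res{E_2}{\emptyset}\big)\cup\last\big(Z\res{\emptyset}{E_1}\big).
\end{equation}

\subsection{Division into blocks}

Let $I$ and $J$ be the sets of rows and columns of the first $k$ pivots, $1\le k\le r$, and let $\bar I$ and $\bar J$ be their complements. All four sets keep their original orders. Put
\begin{gather*}
B=A[I,J],\qquad X=A[\bar I,J]B^{-1},\\
Y=B^{-1}A[I,\bar J],\qquad C=A[\bar I,\bar J]-XBY .
\end{gather*}

\begin{lemma}\label{split}
The matrix $B$ is nonsingular. The pivots of $A$, with their positions and values, are those of $B$ followed by those of $C$. In blocks indexed by $(I,\bar I)$ and by $(J,\bar J)$, respectively,
$$
L_A=\begin{bmatrix}L_B&0\\XL_B&L_C\end{bmatrix},\qquad
U_A=\begin{bmatrix}U_B&U_BY\\0&U_C\end{bmatrix}.
$$
\end{lemma}
{\bf Proof.}
For $h\le k$, the position $(i_h,j_h)$ lies in $I\times J$ and is the lexicographically first nonzero position of $A_{h-1}$. It is therefore also first in $A_{h-1}[I,J]$. By induction, the first $k$ steps (\ref{elim}) restrict to the elimination of $B$. So $B$ has rank $k$, and $L_A[I,I]=L_B$, $U_A[J,J]=U_B$. We have
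$$A=L_A[\,\cdot\,,I]\;D_B\;U_A[J,\,\cdot\,]+A_k,$$
where $A_k$ vanishes in the rows $I$ and the columns $J$. Take the blocks $(\bar I,J)$ and $(I,\bar J)$ of this identity and use $B=L_BD_BU_B$. This gives $L_A[\bar I,I]=XL_B$ and $U_A[J,\bar J]=U_BY$. The block $(\bar I,\bar J)$ then gives $A_k[\bar I,\bar J]=C$. The remaining steps are the elimination of $C$, padded with zeros.
$\square$

For a vector $v=(v_1,v_2)$ divided in the corresponding way,
\begin{equation}\label{apply}
\begin{aligned}
L_Av&=(z,\;Xz+L_Cv_2),& z&=L_Bv_1,\\
L_A^{-1}v&=(L_B^{-1}v_1,\;L_C^{-1}z),& z&=v_2-Xv_1,\\
U_Av&=(U_Bz,\;U_Cv_2),& z&=v_1+Yv_2,\\
U_A^{-1}v&=(U_B^{-1}v_1-Yz,\;z),& z&=U_C^{-1}v_2 .
\end{aligned}
\end{equation}
Each line uses one circuit belonging to $B$, one belonging to $C$, and one for $X$ or $Y$.

\subsection{Realizations of the blocks}

Put $\Gamma=\Gamma(A)$. If $x_{\bar J}=0$, then $y_I=Bx_J$ and $y_{\bar I}=Xy_I$. The equation $y_I=0$ is equivalent to $x_J=-Yx_{\bar J}$, and it gives $y_{\bar I}=Cx_{\bar J}$. Consequently
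\begin{equation}\label{blocks}
\begin{aligned}
\Gamma(B)&=\Gamma\res{x_{\bar J}}{y_{\bar I}},&
\Gamma(X)&=\Gamma\res{x_{\bar J}}{x_J},\\
\Gamma(C)&=\Gamma\res{y_I}{x_J},&
\Gamma(-Y)&=\Gamma\res{y_I}{y_{\bar I}}.
\end{aligned}
\end{equation}
All four blocks are thus given by restrictions, and Lemma~\ref{restrict} applies to them.

If $A$ is nonsingular, every row contains a pivot, so any nonempty initial segment of rows can serve as $I$. The first $|I|$ pivots of $A$ are the pivots of $A[I,\,\cdot\,]$. The kernel of this matrix is $\Gamma\res{y_I}{y_{\bar I}}$, and it determines $J$ by Property~\ref{sets}. Both $B$ and $C$ are again nonsingular.

For a general matrix we apply Lemma~\ref{split} once with $k=r$. Then $C=0$, the matrices $L_C$ and $U_C$ are identities, and only the nonsingular block $B$ remains. This establishes the correctness of the algorithm below.

\section{Algorithm of LSU factorization}

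Every subspace is stored as a compact realization. Restrictions are computed by Lemma~\ref{restrict}, and circuits for $X$ and $Y$ by Lemma~\ref{eval}.

\medskip\noindent
$\mathbf{Last}(Z)$, for $Z\subseteq F^E$.

\noindent{\bf (1)} If $|E|=1$, return $E$ when $Z\ne0$ and $\emptyset$ otherwise.

\noindent{\bf (2)} Otherwise divide $E$ into consecutive halves and apply (\ref{last}) recursively.

\noindent
The procedure $\mathbf{First}$ is the same with the order reversed.

\medskip\noindent
$\mathbf{LDU}(\Gamma)$, for a nonsingular matrix of order $q$.

\noindent{\bf (1)} If $q=1$, find the pivot by applying Lemma~\ref{eval} to the input $1$. Return it with the triangular factors $[1]$.

\noindent{\bf (2)} Otherwise let $I$ be the first $\lceil q/2\rceil$ rows, and put
$$\bar J=\mathbf{Last}\big(\Gamma\res{y_I}{y_{\bar I}}\big).$$

\noindent{\bf (3)} Form the restrictions (\ref{blocks}) and circuits for $X$ and $Y$.

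\noindent{\bf (4)} Call $\mathbf{LDU}(\Gamma(B))$ and $\mathbf{LDU}(\Gamma(C))$.

\noindent{\bf (5)} Concatenate the two lists of pivots and join the circuits by (\ref{apply}).

\medskip\noindent
$\mathbf{LSU}(A)$.

\noindent{\bf Input:} a matrix $A$ and a tree decomposition of its graph.

\noindent{\bf Output:} $S$, $d_1,\dots,d_r$, and circuits for $L^{\pm1}$, $U^{\pm1}$, $P$.

\noindent{\bf (1)} If $A=0$, return $S=0$, $P=0$ and identity factors.

\noindent{\bf (2)} Form $\Gamma=\Gamma(A)$ by Lemma~\ref{initial}, and put
$$I=\mathbf{First}\big(\Gamma\res{\emptyset}{x}\big),\qquad
\bar J=\mathbf{Last}\big(\Gamma\res{y}{\emptyset}\big).$$

\noindent{\bf (3)} Form $\Gamma(B)$ and circuits for $X$ and $Y$ by (\ref{blocks}). Call $\mathbf{LDU}(\Gamma(B))$ and apply (\ref{apply}) with $C=0$.

\noindent{\bf (4)} Compute $d_k=d_{k-1}p_k$, scale the factors as in (\ref{lsu}), and form the circuit for $P$.

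\section{Complexity}

\subsection{The number of operations}

\begin{theorem}\label{main}
Let $A\in R^{m\times n}$ be given with a tree decomposition of its graph whose bags have at most $w$ vertices, where $2\le w\le N=m+n$. Put $\lambda=\log_2(2N/w)$. For any order of the rows and columns, the algorithm $\mathbf{LSU}$ uses
$$O(Nw^{\omega-1}\lambda^2)$$
operations. It is deterministic and returns $S$, the nested minors, and linear circuits of size $O(Nw\lambda)$ for $L$, $U$, $L^{-1}$, $U^{-1}$ and $P$. The same holds for any matrix given by a compact realization of $\Gamma(A)$.
\end{theorem}
{\bf Proof.}
The size of a call is the number of coordinates of its subspace. Both $\mathbf{Last}$ and $\mathbf{LDU}$ call themselves twice with half the size, up to rounding. Starting from size $t\le N$, there are at most $2^h$ calls at depth $h$, each of size $O(t/2^h)$.

Suppose that a call of size $\tau$ is charged $O(\tau\min(\tau,w)^a)$ for a fixed $a>0$. The total charge is then
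\begin{equation}\label{sum}
O\Big(t\sum_h\min(t/2^h,w)^a\Big)=O\big(\lambda\,t\min(t,w)^a\big).
\end{equation}
Indeed, $O(\lambda)$ terms have $t/2^h\ge w$, and the other terms form a geometric series.

A call of $\mathbf{Last}$ makes two restrictions. By Lemma~\ref{restrict} and (\ref{sum}) with $a=\omega-1$, the whole procedure costs $O(\lambda c(t))$.

Apart from its recursive calls, $\mathbf{LDU}$ runs $\mathbf{Last}$ once and applies Lemmas~\ref{restrict} and~\ref{eval} a bounded number of times. At size $\tau$ this costs $O(\lambda c(\tau))$. A second use of (\ref{sum}) gives $O(\lambda^2c(N))$ in total. The other steps of $\mathbf{LSU}$ cost $O(\lambda c(N))$.

By Lemma~\ref{eval} and (\ref{apply}), a call of size $\tau$ adds $O(\tau\min(\tau,w))$ instructions to each circuit. Formula (\ref{sum}) with $a=1$ bounds their sizes.
$\square$

For $w=N$ we recover the dense bound $O(N^\omega)$ of \cite{LSU}. For bounded $w$ the cost is $O(N\log^2N)$.

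\subsection{Planar matrices and persistent homology}

Call $A$ \emph{planar} if its graph is planar. Over every field one can take $\omega<2.372$ \cite{ADVXXZ}.

\begin{corollary}\label{planar}
For a planar matrix, with any order of rows and columns, the output of Theorem~\ref{main} can be computed in
$$O(N^{(\omega+1)/2}\log^2N)=O(N^{1.69})$$
operations. The circuits have size $O(N^{3/2}\log N)$.
\end{corollary}
{\bf Proof.}
In a planar graph with $t$ vertices one can find, in linear time, $O(\sqrt t)$ vertices that separate the others into two parts of size at most $2t/3$ \cite{LT}. Apply this recursively. As the bag of a node of the recursion, take its separator together with those of its ancestors. This is a tree decomposition, and a geometric sum gives $w=O(\sqrt N)$. Writing it down takes $O(N^{3/2})$ operations.
$\square$

For square matrices one often uses the graph with one vertex for each index. The corollary also holds when that graph is planar: replace each index in a bag by its row and its column.

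Now consider a simplicial or cubical complex whose cells are listed in the order of a filtration. Its \emph{incidence graph} joins each cell to its faces of codimension one. An \emph{image} is a rectangular box of voxels with real values, filtered by the unions of the closed voxels with value at most $a$.

\begin{corollary}\label{pers}
Suppose a filtered complex has $N$ cells, and its incidence graph is given with a tree decomposition with bags of size at most $w$. Its persistence barcode over any field can be computed in $O(Nw^{\omega-1}\lambda^2)$ operations. A representative cycle of any one bar then costs $O(Nw\lambda)$ operations.

For an image of fixed dimension $d$ with $N$ voxels, the barcode costs $O(N^{1+(\omega-1)(d-1)/d}\log^2N)$ operations. For $d=3$ this is $O(N^{1.92})$.
\end{corollary}
{\bf Proof.}
We use the following standard fact \cite[Ch.~VII]{EH}. Let $\partial$ be the boundary matrix. Let $V$ be unit upper triangular, preserve dimension, and be such that the nonzero columns of $\partial V$ end in different rows. If column $j$ ends in row $i$, then the cells $i$ and $j$ form a persistence pair, represented by that column. Each unpaired cell gives an infinite bar, represented by its column of $V$.

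Let $A$ be $\partial$ with its rows reversed. Its graph has a decomposition with bags of size at most $2w$. The nonzero columns of $AU_A^{-1}=L_AD_A$ are the vectors $p_kl_k$, which begin in the different rows $i_k$. The steps (\ref{elim}) do not mix dimensions. So we can take $V=U_A^{-1}$ and apply Theorem~\ref{main}.

For an image, sort the $O(N)$ cells by value and then by dimension. The incidence graph is a grid. Cut it into slices perpendicular to its longest side, and take pairs of consecutive slices as bags. Then $w=O(N^{(d-1)/d})$.
$\square$

In characteristic zero, the bound $9/4$ on the exponent of matrix multiplication announced in \cite{OAI} lowers the exponents $1.69$ and $1.92$ to $13/8+\varepsilon$ and $11/6+\varepsilon$.

\subsection{Reductions from the 4-clique problem}

It is natural to ask whether the exponent $\omega/2$ of nested dissection can be reached in a prescribed order. The next theorem is evidence that it cannot. By Property~\ref{profile}, the task in it can be solved from the support of $S$ in linear time.

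\begin{theorem}\label{hard}
Fix a field $F$ and $\gamma\ge1$. Suppose that $O(n^\gamma)$ operations suffice to decide which leading principal minors vanish, for planar matrices of order $n$ with entries $0,\pm1$. Then a randomized algorithm detects a 4-clique in a graph with $s$ vertices in $O(s^{2\gamma})$ operations.
\end{theorem}
{\bf Proof.}
\emph{Programs on a grid.} At each point $(a,b)$ of a rectangle in $\mathbb Z^2$ with $a+b$ odd, place an equation
$$z_{a+1,b}=\alpha z_{a-1,b}+\beta z_{a,b-1}+\beta' z_{a,b+1},$$
with its own coefficients from $\{0,\pm1\}$. The variables are placed at the points given by their subscripts. A \emph{gate} is an equation together with the variable on its left side. Variables that belong to no gate are zero.

Let $T$ be the matrix of this system, with one row and one column for each gate. Its graph is a subgraph of the square grid. If the gates are sorted by $a$, then $T$ is unit triangular. Removing the row and the column of a gate replaces the value of that gate by zero.

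Regard each horizontal line as a wire and $a$ as time. The even and the odd wires are updated in turn. Hence in two time steps we can do the following on any disjoint pairs of adjacent wires: replace one wire of each pair by a combination of the two, and copy all other wires. Three such rounds exchange the wires of each pair:
$$(u,v)\to(u,u+v)\to(v,u+v)\to(v,u).$$

We use $3s$ wires, in the order $u_1,h_1,v_1,\dots,u_s,h_s,v_s$, and four kinds of blocks. Each block takes $O(s)$ time steps, and its instructions are performed for all $i$ at once. Let $(e_{ij})$ be the adjacency matrix of the given graph, and put $e_{0i}=0$.

\emph{Product block.} For a $0,1$ matrix $Q$, this block computes $v=Qu$. Set $v=0$. Reverse the order of the wires by odd-even transposition sort, which takes $O(s)$ rounds and exchanges each pair exactly once. Just before $u_j$ and $v_i$ are exchanged, add $Q_{ij}u_j$ to $v_i$. Then reverse the order again.

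\emph{Switch block.} Set $u=0$. For $t=1,\dots,s$, perform
$$h_i\leftarrow v_i,\qquad u_i\leftarrow u_i+(e_{ti}-e_{t-1,i})h_i .$$
The gate of the first instruction is a \emph{switch} with index $t$. If all switches with index greater than $t$ are removed, the block computes $u=\Delta_tv$, where $\Delta_t=\operatorname{diag}(e_{t1},\dots,e_{ts})$.

\emph{Source block.} Set $u=0$. For $t=1,\dots,s$, perform $h_i\leftarrow0$ and then $u_i\leftarrow u_i+h_i$. The gate of the first instruction is the \emph{source} $(t,i)$.

\emph{Sink block.} For $t=1,\dots,s$, perform $h_i\leftarrow u_i$. This gate is the \emph{sink} $(t,i)$.

Form $Q_1,Q_2,Q_3$ from three copies of the adjacency matrix by multiplying each entry by an independent random bit. The program starts with a source block. For each of $Q_1,Q_2,Q_3$ in turn it has a product block followed by a switch block. It ends with a sink block. It occupies an $O(s)\times O(s)$ rectangle and is built in $O(s^2)$ time. So $T$ has order $n=O(s^2)$.

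\emph{The order.} List first the rows and columns of all gates other than switches, sources and sinks. Then, for $t=1,\dots,s$, list the rows and columns of the switches with index $t$, and after them, for $i=1,\dots,s$:
\begin{enumerate}
\item the column of source $(t,i)$ and the row of sink $(t,i)$;
\item the row of source $(t,i)$ and the column of sink $(t,i)$.
\end{enumerate}

Consider the leading principal submatrix that ends with item 1) for $(t,i)$, and a vector in its kernel. The variable of source $(t,i)$ has no defining equation; call its value $\xi$. The complete gates determine all other variables. Every other source is zero, so the source block produces $\xi$ times the $i$-th unit vector. The following blocks multiply this vector by
$$M_t=\Delta_tQ_3\Delta_tQ_2\Delta_tQ_1 .$$
One equation remains, that of sink $(t,i)$, whose own variable is absent. It says $M_t[i,i]\,\xi=0$. The submatrix is therefore nonsingular exactly when
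$$M_t[i,i]=\sum_{j,k}e_{ti}e_{tj}e_{tk}\,Q_3[i,k]\,Q_2[k,j]\,Q_1[j,i]$$
is nonzero.

If the graph has no 4-clique, all these sums vanish. If $\{t,i,j,k\}$ is a clique, the sum is a multilinear form of degree 3 in the random bits, and the monomial of $(j,k)$ has coefficient 1. Fix all bits outside that monomial. A nonzero multilinear polynomial in three bits remains, and it is nonzero with probability at least $1/8$. A constant number of repetitions completes the proof.
$\square$

\begin{theorem}\label{hardimage}
Let $\gamma\ge1$. Suppose that the barcode in degree 1 over $\mathbb F_2$ of a three-dimensional image with $N$ voxels can be computed in $O(N^\gamma)$ time. Then a randomized algorithm detects a 4-clique in a graph with $s$ vertices in $O(s^{2\gamma})$ time. It suffices to handle images of bounded thickness.
\end{theorem}
{\bf Proof.}
Take the ordered matrix $T$ of the previous proof over $\mathbb F_2$, and place its grid in a horizontal plane of $\mathbb R^3$. We realize $T$ as a matrix of linking numbers.

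For a row at the point $p$, take the boundary of the horizontal square $p+[-\frac13,\frac13]^2$. For a column at the point $q$, start with a small circle around $q$. For each neighbour $p$ with a nonzero entry, take a small meridian around the side of the square of $p$ that faces $q$. Join it to the circle by a band sum along the segment from $q$ to the midpoint of that side.

The result is one closed curve for each row and each column, and these curves are pairwise disjoint. The curve of $q$ crosses the square of $p$ once if the entry is nonzero, and misses it otherwise. So the linking numbers of row curves with column curves, modulo 2, are the entries of $T$.

Up to translation there is one shape of row curve and there are at most 16 shapes of column curve. After refining the lattice by a fixed factor, we can therefore thicken the curves to disjoint solid tori made of voxels. They lie in the interior of a box of size $O(s)\times O(s)\times O(1)$.

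Give the torus of the $i$-th row the value $i$, the torus of the $j$-th column the value $2n+2-j$, and all other voxels the value $n+1$. Let $\mathcal K_a$ be the sublevel set at $a$, and let $1\le k\le n$.

The set $\mathcal K_k$ consists of the first $k$ row tori, and their curves are a basis of $H_1(\mathcal K_k)$. The set $\mathcal K_{2n+1-k}$ is the box without the interiors of the first $k$ column tori. By Alexander duality, the linking numbers with those $k$ curves identify $H_1(\mathcal K_{2n+1-k})$ with $\mathbb F_2^k$. Hence the map
$$H_1(\mathcal K_k)\to H_1(\mathcal K_{2n+1-k})$$
has the same rank as the leading $k\times k$ submatrix of $T$.

This rank is the number of bars $[b,b')$ with $\max(b,\,2n+2-b')\le k$. All $n$ ranks can thus be read from the barcode in $O(s^2)$ time, and we finish as in Theorem~\ref{hard}.
$\square$

The standard algorithm for 4-cliques is based on a product of an $s\times s^2$ matrix and an $s^2\times s$ matrix \cite{EG}. Its exponent is at least 3, however fast matrices can be multiplied. An exponent $\gamma<3/2$ would break this barrier, and $\gamma=\omega/2$ would detect 4-cliques in the time $O(s^\omega)$ known for triangles. These reductions are not unconditional lower bounds, and other hypotheses of this kind have recently been refuted \cite{AVW}.

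\section{Examples}\label{examples}

\subsection{A sparse matrix with full factors}

Let $e$ be a vector of ones, and consider over $\mathbb Z$ the matrix
$$A=\begin{bmatrix}1&e^T\\-e&\mathbf I\end{bmatrix}.$$
The bags formed by rows $1,i$ and columns $1,i$ give $w=4$. After $k$ steps of elimination the remaining block is $\mathbf I+\frac1k ee^T$. Every entry in the triangles of $L$ and $U$ is therefore nonzero. Theorem~\ref{main} represents these factors by circuits of size $O(N\log N)$.

\subsection{A run of the algorithm}

We take the matrix used as an example in \cite{LSU}:
$$A=\begin{bmatrix}0&0&3&0\\2&0&1&0\\0&0&0&0\\1&4&0&1\end{bmatrix}.$$

First step. The kernel is spanned by $(0,1,0,-4)^T$, so $\bar J=\{4\}$. The image gives $I=\{1,2,4\}$. Thus $X=0$ and
$$B=\begin{bmatrix}0&0&3\\2&0&1\\1&4&0\end{bmatrix},\qquad
Y=\begin{bmatrix}0\\1/4\\0\end{bmatrix}.$$

Second step. The first two rows of $B$ have the kernel spanned by $(0,1,0)^T$, so their pivot columns are $\{1,3\}$. The two smaller problems are
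$$\begin{bmatrix}0&3\\2&1\end{bmatrix}\quad\hbox{and}\quad[4],$$
with $X=(-1/6,\,1/2)$ and $Y=0$.

Third step. The block of order 2 splits into $[3]$ and $[2]$, with $X=[1/3]$ and $Y=0$.

The pivots are $3,2,4$, at the positions $(1,3)$, $(2,1)$, $(4,2)$. The nested minors are $3,6,24$. The matrix $S$ has the entries $1/3$, $1/18$, $1/144$ at these positions, and the circuits compute
$$
L=\begin{bmatrix}3&0&0&0\\1&6&0&0\\0&0&1&0\\0&3&0&24\end{bmatrix},\qquad
U=\begin{bmatrix}6&0&0&0\\0&24&0&6\\0&0&3&0\\0&0&0&1\end{bmatrix}.
$$

\section{Conclusion}

Given a tree decomposition, the LSU factorization in any prescribed order, with implicit triangular factors, is within two logarithmic factors of the bound $Nw^{\omega-1}$ for elimination in a free order. Three cases can be compared.

(1) For bounded treewidth the cost is nearly linear.

(2) For planar matrices the exponent is at most $(\omega+1)/2$. It is at least $3/2$ unless 4-cliques can be detected in truly subcubic time. The same two bounds hold over $\mathbb F_2$ for three-dimensional images of bounded thickness, whose slices have size $O(\sqrt N)$. They coincide if the exponent of matrix multiplication is 2.

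(3) For general three-dimensional images the exponent is at most $(2\omega+1)/3$. A gap between $3/2$ and $5/3$ would remain even if the exponent of matrix multiplication were 2.

All upper bounds count operations in the field. Over a fixed finite field they are also running times. Over the integers or a polynomial ring the minors grow, and we have not estimated the bit complexity in those cases.

\end{document}
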